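# The optimal dimension in the Johnson–Lindenstrauss lemma for $k$-dimensional affine subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1\le k\le n$, and let $M$ be the least $m$ such that any $p$ affine subspaces of $\ell_2^n$ of dimension at most $k$ admit a linear map into $\ell_2^m$ which preserves the distances within each of them up to factors $1\pm\varepsilon$. Suppose that $n,p\to\infty$ and $\varepsilon\to0$, with $k$ arbitrary. If $\varepsilon^4p\to\infty$, we prove that $M\sim(1/n+\varepsilon^2/\mu)^{-1}$, where $\int_k^\mu\sqrt{1-k/v}\,dv=\ln(\varepsilon^4p)$. If $\varepsilon^4p\to0$, then $M\sim\min\{n,\sqrt{k(k+1)p}\}$. For all $n,k,p$ and $0<\varepsilon\le1/2$ the order of $M$ is $\min\{n,k\sqrt p,\varepsilon^{-2}(k+\ln(2+\varepsilon^4p))\}$, and allowing nonlinear maps lowers it by at most an absolute constant factor.

## 1. Introduction

The lemma of Johnson and Lindenstrauss [12] embeds any $N$ points of Euclidean space in dimension $O(\varepsilon^{-2}\ln N)$ with distortion $1+\varepsilon$. Dmitriyuk and Gordon [8] extended it to subspaces. Call $f$ an *$\varepsilon$-embedding* of a family of sets $\{W_l\}_{l=1}^p$ if for all $l$ and all $x,y\in W_l$,
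$$(1-\varepsilon)\|x-y\|_2\le\|f(x)-f(y)\|_2\le(1+\varepsilon)\|x-y\|_2 .$$
Let $M=M(n,k,p,\varepsilon)$ be the least $m$ such that every family of $p$ affine subspaces of $\ell_2^n$ of dimension at most $k$ has a linear $\varepsilon$-embedding into $\ell_2^m$. Define $M^*\le M$ in the same way with arbitrary maps. For small distortion the main theorem of [8] reads as follows.

THEOREM 1.1. *If $0<\varepsilon<1$ and $1\le k\le n$, then $M=O(\varepsilon^{-2}(k+\ln p))$.*

It is shown in [8] that the dependence on $k$ and $p$ is correct for fixed $\varepsilon$ and $p\le\binom nk$. The dependence on $\varepsilon$ was left open.

For $N$ points in $\ell_2^n$ the optimal dimension is now known to be of order $\min\{n,N,\varepsilon^{-2}\ln(2+\varepsilon^2N)\}$. The lower bound is due to Larsen and Nelson [13, 14] and Alon and Klartag [2], and the upper bound to Jain [10]. For a random map which must work on any one subspace with probability $1-\delta$, Nelson and Nguyen [17] proved a lower bound of order $\min\{n,\varepsilon^{-2}(k+\ln(1/\delta))\}$. In that setting Burr, Gao and Knoll [6] found the exact constant for $k=1$. These last two results concern maps chosen without knowledge of the subspaces.

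We determine the order of $M$ and $M^*$ in all four parameters. For $\varepsilon\to0$ and $n,p\to\infty$ we also find $M$ up to a factor $1+o(1)$, except in the window where $p$ is of order $\varepsilon^{-4}$. Put
$$\Phi_k(t)=\int_k^t\sqrt{1-k/v}\,dv\quad(t\ge k),\qquad \Phi_k(t)=0\quad(0\le t\le k).$$

THEOREM 1.2. *Let $1\le k\le n$. In* (i) *and* (ii) *let $n,p\to\infty$ and $\varepsilon\to0$, while $k$ varies arbitrarily.*

(i) *If $\varepsilon^4p\to\infty$ and $\mu$ is defined by $\Phi_k(\mu)=\ln(\varepsilon^4p)$, then*
$$M=(1+o(1))\Big(\frac1n+\frac{\varepsilon^2}{\mu}\Big)^{-1}.$$

(ii) *If $\varepsilon^4p\to0$, then $M=(1+o(1))\min\{n,\sqrt{k(k+1)p}\}$.*

(iii) *There are absolute constants $c,C>0$ such that for all $n,k,p$ and $0<\varepsilon\le1/2$,*
$$c\,m_1\le M^*\le M\le C\,m_1,\qquad m_1=\min\Big\{n,\ k\sqrt p,\ \frac{k+\ln(2+\varepsilon^4p)}{\varepsilon^2}\Big\}.$$

REMARK 1.3. Write $L=\ln(\varepsilon^4p)$. Then $\mu=k\cosh^2w$, where $\sinh w\cosh w-w=L/k$. Thus $\mu\sim k$ if $L=o(k)$, and $\mu\sim L$ if $k=o(L)$. For $L=k$ one gets $\mu\approx2.62k$. The Gaussian min-max and concentration inequalities used in [8] lead to $(\sqrt k+\sqrt{\ln p})^2$ in place of $\mu$, which in this case is at least $4k$.

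The main contributions are both bounds in (i), and the bound $M^*\ge c\min\{n,k\sqrt p,k/\varepsilon^2\}$ in (iii). The upper bounds in (ii) and (iii) follow quickly from [4, 10, 18]. For fixed $\varepsilon$, for $p$ of order $\varepsilon^{-4}$, and for $M^*$, we obtain only the order of magnitude.

*Proof of Theorem 1.2.* Part (i) is proved in Sections 2.1 and 3, and part (iii) in Section 4. Here we prove (ii).

By Barvinok [4] and Pataki [18], if $N$ linear equations have a positive semidefinite solution, then they have one of rank $r$ with $r(r+1)/2\le N$. The requirement that $H$ be isometric on all the $W_l$ consists of at most $pk(k+1)/2$ linear equations for $H^TH$, and the identity solves them. Hence, for all values of the parameters,
$$M\le\min\{n,\sqrt{k(k+1)p}\}.\tag{1}$$

For the converse, note that $\operatorname{rank}H\ge d-\|D\|_{HS}^2$ whenever $D$ is the compression of $H^TH-I$ to a $d$-dimensional subspace. Fix $0<\gamma<1$ and an integer $s\ge2$, and put $N=\lfloor(1-\gamma)\sqrt{s(s-1)p}\rfloor$. Then $\varepsilon^2N\to0$. Erdős and Hanani [9] showed that the pairs of an $N$-point set can be covered by $(1+o(1))N^2/(s(s-1))$ blocks of size $s$, so $p$ blocks eventually suffice. Passing to a subsequence, we may assume that $k$ is constant or tends to infinity.

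If $k$ is constant, take $s=k+1$ and $d=\min\{n,N\}$. Cover the pairs of $\{e_1,\dots,e_d\}$ by $p$ blocks of size at most $s$, and let the $W_l$ be their affine spans. A linear $\varepsilon$-embedding $H$ satisfies $\|He_i-He_j\|_2^2=\|e_i-e_j\|_2^2+\eta_{ij}$ with $|\eta_{ij}|\le6\varepsilon$. On the hyperplane $\sum x_i=0$ of $\mathbb R^d$ we have $\|Hx\|_2^2-\|x\|_2^2=-\frac12\sum\eta_{ij}x_ix_j$. Therefore $\operatorname{rank}H\ge d-1-9\varepsilon^2d^2=(1-o(1))d$.

If $k\to\infty$, put $h=\lfloor k/s\rfloor$ and $d=\min\{n,Nh\}$. Divide the first $d$ coordinates into $\lceil d/h\rceil\le N$ groups of size at most $h$. Cover the pairs of groups by $p$ blocks, and let the $W_l$ be the corresponding coordinate subspaces. The submatrix of $H^TH-I$ indexed by any two groups has norm at most $3\varepsilon$. Hence $\operatorname{rank}H\ge d-9\varepsilon^2h\lceil d/h\rceil^2=(1-o(1))d$. Finally let $\gamma\to0$, and in the second case let $s\to\infty$. ∎

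One may also ask to preserve the distances between different subspaces.

COROLLARY 1.4. *Let $1\le k\le n$ and $0<\varepsilon\le1/2$. The least $m$ such that every union of $p$ affine subspaces of $\ell_2^n$ of dimension at most $k$ maps into $\ell_2^m$ with all distances preserved up to factors $1\pm\varepsilon$ is of order*
$$\min\{n,\ kp,\ \varepsilon^{-2}(k+\ln(2+\varepsilon^2p))\},$$
*whether or not the map is required to be linear.*

The proof is at the end of Section 4.

## 2. Embedding subspaces in the optimal dimension

We first fix notation. For matrices, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. The space $\mathrm{Sym}_n$ of real symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}AB$, and distances in it refer to $\|\cdot\|_{HS}$. For a linear subspace $W$ we write $A|_W=U^TAU$, where the columns of $U$ are an orthonormal basis of $W$. When the map is linear we may assume that the $W_l$ are linear subspaces of dimension $k$.

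Recall that $S^{k-1}$ has a $1/4$-net with at most $9^k$ points, and that for $A\in\mathrm{Sym}_k$ the maximum of $|\langle Ax,x\rangle|$ on this net is at least $\|A\|/2$.

Asymptotic statements refer to an arbitrary sequence of parameters, and we pass to subsequences freely. In the setting of (i) we write $L=\ln(\varepsilon^4p)$ and $m_0=(1/n+\varepsilon^2/\mu)^{-1}$. The function $\Phi_k$ is convex, and $(\sqrt t-\sqrt k)^2\le\Phi_k(t)\le t-k$ for $t\ge k$. Consequently
$$k+L\le\mu\le(\sqrt k+\sqrt L)^2,\qquad \Phi_k(b\mu)\le bL\quad(0\le b\le1).\tag{2}$$
Replacing $k$ by $\mu$ in the integral over $[\mu,b\mu]$ gives
$$\Phi_k(b\mu)\ge L+\Phi_1(b)\mu\quad(b\ge1).\tag{3}$$

Our first tool is Theorem 1.2 of Jain's preprint [10].

THEOREM 2.1. *For any unit vectors $x_1,\dots,x_N\in\mathbb R^{2r}$ there is $\Sigma\succeq0$ of rank at most $r$ such that $|\langle\Sigma x_i,x_i\rangle-1|\le C\sqrt{\ln(2+N/r^2)/r}$ for all $i$, where $C$ is absolute.*

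PROPOSITION 2.2. *Let $0<\varepsilon\le1/2$. For any $p$ linear subspaces $W_l$ of dimension at most $k$ there is $\Sigma\succeq0$ of rank at most $C\varepsilon^{-2}(k+\ln(2+\varepsilon^4p))$ such that $\|(\Sigma-I)|_{W_l}\|\le\varepsilon$ for all $l$.*

*Proof.* Take $1/4$-nets in the unit spheres of the $W_l$, with $N\le9^kp$ points in all. Put $r=\lceil C'\varepsilon^{-2}\ln(2+\varepsilon^4N)\rceil$ and enlarge the ambient dimension to the form $2^sr$. As in [10], apply Theorem 2.1 $s$ times, each time to the normalized images of the net points. For large $C'$ the relative errors sum to at most
$$C\sum_{j\ge0}2^{-j/2}\sqrt{\ln(2+N/r^2)/r}\le\varepsilon/4.$$
The composition $H$ changes squared norms on the nets by at most $\varepsilon/2$. Take $\Sigma=H^TH$. ∎

Let $P$ be a uniformly distributed orthogonal projection of rank $m$ in $\mathbb R^n$. Concentration of measure on the orthogonal group [16] gives, for every function $\varphi$ which is $1$-Lipschitz in $\|\cdot\|_{HS}$,
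$$\Pr(|\varphi(P)-\mathbb E\varphi(P)|\ge s)\le2e^{-cns^2},\tag{4}$$
and the same holds with a median in place of the mean. Throughout we put
$$\Delta=\frac nmP-I,\qquad\sigma^2=\frac1m-\frac1n .$$

Let $\Gamma_k$ be the centered Gaussian matrix in $\mathrm{Sym}_k$ with $\mathbb E\langle\Gamma_k,A\rangle^2=2\|A\|_{HS}^2$. Ben Arous, Dembo and Guionnet [5] proved that $\lambda_{\max}(\Gamma_k)/\sqrt k$ satisfies a large deviation principle with speed $k$, whose rate at $y\ge2$ is $\frac12\int_2^y\sqrt{z^2-4}\,dz$ (see also [3, Section 2.6]).

LEMMA 2.3. *Let $t\to\infty$ and $t\ge k$, and put $\theta=\sqrt{t-k}$. Then*
$$\Pr(\lambda_{\max}(\Gamma_k)\ge2\sqrt t)=e^{-\Phi_k(t)+o(t)},\qquad \mathbb Ee^{\theta\|\Gamma_k\|}\le e^{2\theta\sqrt t-\Phi_k(t)+o(t)}.$$

*Proof.* If $t/k$ has a finite limit, the first assertion is the result just quoted. If $t/k\to\infty$, then $\Phi_k(t)\sim t$. In that case one diagonal entry gives the lower bound, while Gaussian concentration and $\mathbb E\lambda_{\max}\le2\sqrt k$ give the upper bound $\exp(-(\sqrt t-\sqrt k)^2)$.

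The function $s\mapsto\Phi_k(s^2/4)$ is convex and has derivative $\theta$ at $2\sqrt t$. Thus $\theta s-\Phi_k(s^2/4)\le2\theta\sqrt t-\Phi_k(t)$ for all $s\ge0$. Cut $[2\sqrt k,10\sqrt t]$ into a fixed number $N$ of equal intervals and apply the first assertion at the interior division points. The values $\|\Gamma_k\|\le10\sqrt t$ then contribute at most $\exp(2\theta\sqrt t-\Phi_k(t)+10t/N+o(t))$ to the expectation. By concentration, larger values contribute $o(1)$. Since $N$ is arbitrary, the second assertion follows. ∎

The next lemma is a variant of the known approximation of Wishart matrices by $\Gamma_k$ (cf. [11]).

LEMMA 2.4. *Let $m/n$ stay bounded away from $0$ and $1$, and let $t\to\infty$, $t=o(n)$, $k=O(t)$. For $\dim W=k$ one can couple $\Delta|_W$ with $\Gamma_k$ so that for all fixed $\eta,A>0$, eventually*
$$\Pr(\|\sigma^{-1}\Delta|_W-\Gamma_k\|>\eta\sqrt t)\le e^{-At}.$$

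*Proof.* The matrix $P|_W$ is distributed as $(X+Y)^{-1/2}X(X+Y)^{-1/2}$, where $X,Y$ are independent $k\times k$ Wishart matrices with $m$ and $n-m$ degrees of freedom. By Bartlett's decomposition $X=T^TT$, where $T$ is upper triangular with independent entries, $T_{ij}\sim\mathcal N(0,1)$ for $i<j$, and $T_{ii}\sim\chi_{m-i+1}$.

Couple $T_{ii}$ monotonically with $z_i\sim\mathcal N(0,1/2)$. Since $k/\sqrt m=o(\sqrt t)$, the moderate deviation principle [7, Theorem 3.7.1] gives $\ln\Pr(\pm(T_{ii}-\sqrt m)\ge u\sqrt t)\sim-u^2t$ for each fixed $u>0$, uniformly in $i$. The $z_i$ have the same tail asymptotics. By monotonicity, $T_{ii}-\sqrt m-z_i=o(\sqrt t)$ uniformly on $\{|z_i|\le R\sqrt t\}$, for each fixed $R$.

Let $T_1$ be $T$ with its diagonal replaced by $(z_i)$. Then $\Gamma'=T_1+T_1^T$ is a copy of $\Gamma_k$. If $R$ is large, $\|T_1\|\le R\sqrt t$ outside an event of probability $e^{-At}/2$. Outside this event, in operator norm,
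$$X=mI+\sqrt m\,(\Gamma'+o(\sqrt t)).$$
Treat $Y$ in the same way, with an independent copy $\Gamma''$. Expansion to first order gives
$$\Delta|_W=\frac{n-m}{n\sqrt m}\,\Gamma'-\frac{\sqrt{n-m}}{n}\,\Gamma''+o(\sqrt{t/n}).$$
The squares of the two coefficients add up to $\sigma^2$. ∎

### 2.1. On correcting a random projection

Fix $0<\gamma<1$ and put $t=(1+\gamma)\mu$ and $\kappa=\Phi_1(1+\gamma)>0$. By (3),
$$p\,e^{-\Phi_k(t)}\le\varepsilon^{-4}e^{-\kappa\mu}.\tag{5}$$
Until the end of Proposition 2.7 we assume that
$$\varepsilon\to0,\quad L\to\infty,\quad\text{and } m,\ n,\ n-m\text{ are all of order }\mu/\varepsilon^2.\tag{6}$$
Then $\sigma\sqrt t$ is of order $\varepsilon$. Constants may depend on $\gamma$ and on the constants implicit in (6). Let $W_1,\dots,W_p$ be $k$-dimensional subspaces of $\mathbb R^n$.

If $\mu$ is large compared with $\ln(1/\varepsilon)$, then (5) shows that a random projection works. Otherwise it may fail on some of the $W_l$, but these impose only $o(n^2)$ linear conditions. We enforce them by the freezing device of Lovett and Meka [15], which Jain [10] applied to Brownian motion in $\mathrm{Sym}_n$. To keep the exact constant we apply it to the martingale which reveals $P$, and restore positivity afterwards. The union bound in Step 4 below is in the spirit of Rothvoss [19].

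LEMMA 2.5. *Assume also that $\mu=O(\ln(1/\varepsilon))$. There are constants $C_1,C_2$ such that the set*
$$K=\{S\in\mathrm{Sym}_n:\ \|S\|\le C_1,\ \|S|_{W_l}\|\le(2+\gamma)\sigma\sqrt t\ \text{ for all } l\}$$
*has the following property. For each fixed $\beta>0$ there is eventually a projection $P$ of rank $m$ such that for every subspace $V$ of dimension $r\ge\beta n$,*
$$\text{some } S\in K\text{ satisfies }\ \|S|_V\|\le1\ \text{ and }\ \|S-\Delta\|_{HS}\le C_2\sqrt r.\tag{7}$$

*Proof.* Note that $k$, $\ln p$ and $\ln n$ are all $O(\ln(1/\varepsilon))$.

*Step 1: the martingale.* Let $u_1,\dots,u_m$ be a uniformly random orthonormal system. Put $Q_j=I-\sum_{i\le j}u_iu_i^T$ and $P=I-Q_m$, and let $\mathbb E_j$ denote expectation given $u_1,\dots,u_j$. Since $\mathbb E_jQ_m=\frac{n-m}{n-j}Q_j$, we have $\Delta=\sum_{j=0}^{m-1}Z_j$ with martingale differences
$$Z_j=b_j\big((n-j)u_{j+1}u_{j+1}^T-Q_j\big),\qquad b_j=\frac{n(n-m)}{m(n-j)(n-j-1)}=O(1/n).$$
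Write $u_{j+1}=g/\|g\|_2$ with $g$ standard Gaussian in the range of $Q_j$. Then $Z_j/b_j$ is the average of $gg^T-Q_j$ over $\|g\|_2$. Jensen's inequality therefore gives, for $Y\in\mathrm{Sym}_n$,
$$\mathbb E_j\langle Z_j,Y\rangle^2\le2b_j^2\|Y\|_{HS}^2,\qquad \mathbb E_je^{\langle Z_j,Y\rangle}\le e^{2b_j^2\|Y\|_{HS}^2}\ \text{ if } b_j\|Y\|_{HS}\le\tfrac14.\tag{8}$$

Fix $V$ of dimension $r$. Put $S_0=0$ and $S_{j+1}=S_j+\Pi_jZ_j$, where $\Pi_j$ is the orthogonal projection of $\mathrm{Sym}_n$ onto
$$E_j=\{Y:\ Y=Q_jYQ_j,\ Y|_V=0,\ Y|_{W_l}=0\text{ for all } l\text{ frozen at time } j\}.$$
To define freezing, let
$$v_j=(1+n^{-1/4})\,b_j\,\frac{n-j}{n},\qquad \tau^2=\sum_{j=0}^{m-1}v_j^2\sim\Big(\frac{n-m}{m}\Big)^2\Big(\frac1{n-m}-\frac1n\Big)=\sigma^2 .$$
The index $l$ is *frozen* at time $j$ if for some $i\le j$,
$$\|S_i|_{W_l}\|\ge2\tau\sqrt t\qquad\text{or}\qquad\|Q_i|_{W_l}\|>(1+n^{-1/4})\frac{n-i}{n}.$$
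By (4) and a net, the expected number of indices which ever satisfy the second condition is at most $2pn9^ke^{-c\sqrt n}=o(1)$.

*Step 2: few indices freeze.* Fix $l$ and put $X_j=(\Pi_jZ_j)|_{W_l}$. Let $U$ be the basis matrix of $W_l$. For $B\in\mathrm{Sym}_k$ we have $\langle X_j,B\rangle=\langle Z_j,\Pi_j(UBU^T)\rangle$ and
$$\|\Pi_j(UBU^T)\|_{HS}\le\|Q_jUBU^TQ_j\|_{HS}\le\|Q_j|_{W_l}\|\,\|B\|_{HS}.$$
Also $X_j=0$ if $l$ is frozen. So, by (8), the conditional covariance of $X_j$ is always dominated by the covariance of $v_j\Gamma_k$. Moreover the entries of $X_j$ have conditional $\psi_1$ (subexponential) norm $O(1/n)$. Hence $\|X_j\|$ has conditional $\psi_1$ norm $O(k^2/n)$, and so does $\|v_j\Gamma_k\|$.

We compare the two by Lindeberg's method. Let $\theta=\sqrt{t-k}$ and $\lambda=\theta/\tau=O(\varepsilon n)$, and for $A\in\mathrm{Sym}_k$ put
$$\varphi_j(A)=\mathbb E\operatorname{tr}\cosh\Big(\lambda A+\lambda\Big(\sum_{i=j}^{m-1}v_i^2\Big)^{1/2}\Gamma_k\Big),\qquad0\le j\le m.$$
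These functions are convex, and $\varphi_{j+1}(A)\le\mathbb E\varphi_{j+1}(A+v_j\Gamma_k)=\varphi_j(A)$. They also satisfy
$$\varphi_j(A+B)\le e^{\lambda\|B\|}\varphi_j(A),\qquad|D^3\varphi_j(A)[B,B,B]|\le\lambda^3\|B\|^3\varphi_j(A).$$
Indeed, it suffices to check the corresponding bounds for $\operatorname{tr}e^A$. The first follows from Weyl's inequality. The third derivative is an average of terms $\operatorname{tr}(Be^{s_1A}Be^{s_2A}Be^{s_3A})$ with $s_i\ge0$ and $\sum s_i=1$, so the second follows from Hölder's inequality.

Expand $\varphi_{j+1}(A+B)$ to second order in $B$, once for $B=X_j$ and once for $B=v_j\Gamma_k$, and take expectations. The linear terms vanish. The quadratic term for $X_j$ is at most the Gaussian one, because the Hessian is positive semidefinite. Since $\lambda\|B\|$ has $\psi_1$ norm $O(\varepsilon k^2)=o(1)$, both remainders are $O(\varepsilon^3k^6)\varphi_{j+1}(A)$. Thus
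$$\mathbb E_j\varphi_{j+1}(A+X_j)\le(1+O(\varepsilon^3k^6))\,\varphi_j(A).$$
As $m\varepsilon^3k^6=O(\varepsilon\mu^7)=o(1)$, iteration yields
$$\mathbb E\operatorname{tr}\cosh(\lambda S_m|_{W_l})\le2\varphi_0(0)\le2k\,\mathbb Ee^{\theta\|\Gamma_k\|}.$$
If $l$ ever satisfies the first freezing condition, then $\|S_m|_{W_l}\|\ge2\tau\sqrt t$, so the trace on the left is at least $e^{2\theta\sqrt t}/2$. By Lemma 2.3 this has probability at most $e^{-\Phi_k(t)+o(\mu)}$. By (5), the number $N$ of indices frozen at time $m$ satisfies
$$\mathbb E\,k^2N\le k^2\varepsilon^{-4}e^{-\kappa\mu+o(\mu)}+o(k^2)=o(n^2).$$

*Step 3: the end point.* The matrix $Z_j$ lies in $\{Y:Y=Q_jYQ_j\}$, in which $E_j$ has codimension at most $r^2+k^2N$. Orthogonality of martingale differences and (8) give
$$\mathbb E\|\Delta-S_m\|_{HS}^2\le\sum_j2b_j^2\,(r^2+\mathbb E\,k^2N)\le Cr+o(n).$$
With probability $1-o(1)$, all the increments $X_j$, for all $l$, have norm $O(k^2\ln(pn)/n)=o(\varepsilon)$. In that event $\|S_m|_{W_l}\|\le2\tau\sqrt t+o(\varepsilon)$ for every $l$. For a unit vector $x$, (8) gives $\mathbb E\exp(\pm cn\langle S_mx,x\rangle)\le e^n$. A net then shows that $\|S_m\|\le C_1$ with probability $1-o(1)$.

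Put $K_V=\{S\in K:S|_V=0\}$. We have shown that eventually, uniformly over $V$ with $r\ge\beta n$,
$$\Pr(\operatorname{dist}(\Delta,K_V)\le C\sqrt r)\ge1/2,$$
where $C$ does not depend on $\beta$.

*Step 4: all subspaces at once.* By (4), for any constant $A$ there is $C_2$ such that $\operatorname{dist}(\Delta,K_V)>C_2\sqrt r$ has probability at most $2e^{-Anr}$. By volume comparison, the $n\times r$ matrices with orthonormal columns have a $1/(2C_1)$-net in operator norm with at most $(1+4C_1)^{nr}$ elements. For large $A$, some $P$ therefore satisfies $\operatorname{dist}(\Delta,K_{V'})\le C_2\sqrt r$ for all $r\ge\beta n$ and all ranges $V'$ of net elements. If $V'$ comes from the net element nearest to the basis matrix of $V$, then every $S\in K_{V'}$ has $\|S|_V\|\le2\|S\|/(2C_1)\le1$. ∎

The matrices $I+S$ obtained so far need not be positive semidefinite. Duality corrects this.

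LEMMA 2.6. *Let $K\subset\mathrm{Sym}_n$ be compact and convex with $0\in K$, and let $P$ be a projection of rank $m$. Let $J\ge2$ be an integer with $r_0=\lfloor nJ^{-J-1}\rfloor\ge1$. If* (7) *holds for every $V$ of dimension $r\ge r_0$, then there is $S\in K$ with*
$$I+S\succeq0,\qquad\langle I-P,I+S\rangle\le3C_2n/\sqrt J.$$

*Proof.* We show that for each $R\succeq0$ some $S\in K$ satisfies
$$\langle I-P-R,\ I+S\rangle\le3C_2n/\sqrt J.\tag{9}$$
By the minimax theorem a single $S\in K$ then satisfies (9) for all $R\succeq0$. Scaling $R$ shows that $I+S\succeq0$, and $R=0$ gives the other claim.

If $\operatorname{tr}R\ge n$, take $S=0$. Otherwise the eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $R$ satisfy $\rho_i\le n/i$. Among the numbers $r=J^jr_0$, $0\le j<J$, there is one with $\sum_{r<i\le Jr}\rho_i\le n/J$. Let $V$ be spanned by the first $r$ eigenvectors, and write $R=R_1+R_2$ according to $V\oplus V^\perp$. Then
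$$\|R_2\|_{HS}^2\le\frac nr\cdot\frac nJ+\frac n{Jr}\cdot n=\frac{2n^2}{Jr}.$$
Take $S$ from (7). We have $\langle R_1,I+S\rangle\ge0$, $\langle R_2,I+\Delta\rangle\ge0$ and $\langle I-P,I+\Delta\rangle=0$. So the left side of (9) is at most
$$\langle I-P-R_2,\ S-\Delta\rangle\le\big(\sqrt n+n\sqrt{2/(Jr)}\big)\,C_2\sqrt r.$$
Since $r\le n/J$, this proves (9). ∎

PROPOSITION 2.7. *Under* (6), *there is eventually $\Sigma\succeq0$ of rank at most $(1+\gamma)m$ such that $\|(\Sigma-I)|_{W_l}\|\le2(1+\gamma)\sigma\sqrt t$ for all $l$.*

*Proof.* Suppose first that $\kappa\mu\ge8\ln(1/\varepsilon)$. By Lemmas 2.3 and 2.4 and (5), the random matrix $\Sigma=I+\Delta$ fails with probability at most $\varepsilon^{-4}e^{-\kappa\mu+o(\mu)}=o(1)$.

Otherwise fix a large $J$, and take $S$ from Lemmas 2.5 and 2.6 with $\beta=J^{-J-1}/2$. The $n-m$ smallest eigenvalues of $I+S$ have sum at most $\langle I-P,I+S\rangle\le3C_2n/\sqrt J$. Hence
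$$I+S=\Sigma_1+\Sigma_2,\qquad\Sigma_1,\Sigma_2\succeq0,\quad\operatorname{rank}\Sigma_1\le(1+\gamma/2)m,\quad\|\Sigma_2\|\le C_3/\sqrt J,$$
with $C_3$ independent of $J$. Apply Proposition 2.2 to the subspaces $\Sigma_2^{1/2}W_l$ with accuracy $A\varepsilon$. By (2) and (6), a large constant $A$, independent of $J$, makes the rank of the resulting matrix $T$ at most $\gamma m/2$. Put
$$\Sigma=\Sigma_1+\Sigma_2^{1/2}T\Sigma_2^{1/2}.$$
Then $\|(\Sigma-I-S)|_{W_l}\|\le A\varepsilon C_3/\sqrt J$, which is at most $\gamma\sigma\sqrt t$ if $J$ is large enough. ∎

*Proof of the upper bound in Theorem 1.2*(i). Put $m=\lceil(1+\gamma)^5m_0\rceil$. We show that eventually $M\le(1+\gamma)m$. This suffices, because $m_0\to\infty$ and $\gamma$ is arbitrary. We may assume that $n>(1+\gamma)m$. Then $m$ is of order $\mu/\varepsilon^2$, and $\sigma^2\le(1+\gamma)^{-5}\varepsilon^2/\mu$.

For a large constant $\Lambda\ge2$, Proposition 2.2 maps the family into dimension $\lceil\Lambda m\rceil$ with relative error $\gamma\varepsilon/2$ in squared norms. If $n$ exceeds this dimension, we make this reduction first, which only decreases $\sigma$. Now (6) holds. Proposition 2.7 gives a linear map into dimension at most $(1+\gamma)m$, with relative error in squared norms at most $2(1+\gamma)\sigma\sqrt t\le2\varepsilon/(1+\gamma)$. The total error is at most $(2-\gamma/2+o(1))\varepsilon$, so the composition is eventually an $\varepsilon$-embedding. ∎

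## 3. The lower bound for linear maps

Larsen and Nelson [13] built hard point sets from coordinate vectors and random vectors, using a net of linear maps. We also combine coordinate and random subspaces. To reach the exact constant with only $p$ subspaces, we construct a dual certificate by Maurey's sampling argument, and use a net only for the kernel of the map.

*Proof of the lower bound in Theorem 1.2*(i). Fix $0<\gamma<1/2$; constants may depend on $\gamma$. Replacing $n$ by $\min\{n,\lceil\mu/(\gamma\varepsilon^2)\rceil\}$ does not increase $M$, and it divides $m_0$ by at most $1+\gamma$. After this replacement it suffices to prove that eventually $M>m:=\lfloor(1-\gamma)m_0\rfloor$.

Now $m/n$ is bounded away from $0$ and $1$, and $\varepsilon^2/\sigma^2\le(1-\gamma)\mu$. Put
$$t=\max\{\varepsilon^2/\sigma^2,\ \min\{L/2,\sqrt n\}\},\qquad\delta=\sigma\sqrt t.$$
Then $t\to\infty$, $t=o(n)$, $t\le(1-\gamma)\mu$ and $\varepsilon\le\delta\to0$, and $n$ is of order $t/\delta^2$. We construct a family of at most $p$ subspaces with no linear $\delta$-embedding into $\ell_2^m$. Fix $1<a<b$ with $b^2(1-\gamma)=1-\gamma/2$.

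*Step 1: one random subspace.* We choose integers $1\le h\le k_1\le k$ and a number $q$ with two properties. First, for a fixed projection $P$ of rank $m$ and a uniformly random $W$ of dimension $k_1$, each of the events
$$\mathcal E_\pm=\{\pm\Delta|_W\text{ has at least } h\text{ eigenvalues}\ge2a\delta\}$$
has probability at least $q$. Second, $B=1+t/h$ satisfies
$$B^4/q=o(e^L).\tag{10}$$

If $k\ge b^2t$, take $k_1=\lceil b^2t\rceil$. By Wigner's semicircle law and Lemma 2.4, we may take $q=1/2$ and $h=\lceil\eta k_1\rceil$ for a small constant $\eta>0$. Then $B=O(1)$.

If $k<b^2t$, take $k_1=k$ and $h=1$. Here $k<(1-\gamma/2)\mu$, so (2) gives $t\le\mu=O(L)$ and $\Phi_k(b^2t)\le(1-\gamma/2)L$. By Lemmas 2.3 and 2.4 we may take $q=e^{-(1-\gamma/3)L}$. Since $B=O(L)$, (10) holds again.

*Step 2: half of the projections.* For a family $\mathcal F$ of subspaces, let $\mathcal C(\mathcal F)$ be the convex hull of the matrices $xx^T$, where $x$ is a unit vector in a member of $\mathcal F$. On $\mathcal E_\pm$ let $\rho_\pm(W)$ be $1/h$ times the projection onto the subspace of $W$ spanned by the top $h$ eigenvectors of $\pm\Delta|_W$. This matrix is almost surely well defined, lies in $\mathcal C(\{W\})$, and has $\|\rho_\pm\|_{HS}^2=1/h$.

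The mean $\mathbb E(\rho_\pm\mid\mathcal E_\pm)$ has trace one and commutes with every orthogonal map that commutes with $P$. Since $\operatorname{tr}\Delta=0$ and $\|\Delta\|_{HS}^2=n^2\sigma^2$, it equals $I/n\pm\alpha_\pm\Delta/(n^2\sigma^2)$ with $\alpha_\pm\ge2a\delta$. Hence both matrices
$$R_\pm(P)=\frac In\pm\frac{2a\delta}{n^2\sigma^2}\,\Delta$$
are convex combinations of the two means. The maps $P\mapsto R_\pm(P)$ have Lipschitz constant $O(\delta/n)$.

Fix a small $\zeta>0$; the constants $c,C$ below do not depend on it. Let $\mathcal F_1$ consist of $N=\lceil16n^2/(\zeta^2k_1hq)\rceil$ independent copies of $W$. With probability $1-o(1)$, each of $\mathcal E_\pm$ occurs $N_\pm\ge Nq/2$ times. Given the occurrences of $\mathcal E_+$, the average of $\rho_+$ over them has mean square distance at most $1/(hN_+)$ from $\mathbb E(\rho_+\mid\mathcal E_+)$, and similarly for $\mathcal E_-$. By Markov's inequality and convexity, with probability at least $1/2$,
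$$\operatorname{dist}(R_\pm(P),\mathcal C(\mathcal F_1))\le\frac4{\sqrt{hNq}}\le\frac{\zeta\sqrt{k_1}}{n}\quad\text{for both signs}.\tag{11}$$
By Fubini's theorem we can fix $\mathcal F_1$ so that the set $\mathcal A$ of projections satisfying (11) has measure at least $1/2$. Note that $N\le CB^2\delta^{-4}/(\zeta^2q)$.

*Step 3: all projections.* Put $s=\zeta\sqrt{k_1}/\delta$, so that $s\to\infty$ and $s^2\ge c\zeta^2n/B$. The projections of rank $m$ have an $s$-net of size at most
$$(1+2\sqrt n/s)^{n^2}\le\exp(Cn^2\sqrt B/\zeta).$$
Take $T$ independent random rotations $O_i$. By (4), a fixed projection is at distance more than $s$ from every $O_i\mathcal AO_i^T$ with probability at most $\exp(-cT\zeta^2n^2/B)$. So for $T=\lceil CB^2/\zeta^3\rceil$ we can choose the $O_i$ so that every projection is within $2s$ of one of these sets. The family $\mathcal F_2=\bigcup_iO_i\mathcal F_1$ then satisfies
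$$\operatorname{dist}(R_\pm(P),\mathcal C(\mathcal F_2))\le C\zeta\sqrt{k_1}/n\quad\text{for every } P\text{ of rank } m.\tag{12}$$

We add a family $\mathcal F_0$ of $O(n^2/k_1^2)=O(B^2\delta^{-4})$ subspaces. If $k_1\ge2$, divide the coordinates into $O(n/k_1)$ groups of size at most $k_1/2$, and take the span of each two groups. If $k_1=1$, take the lines spanned by the vectors $e_i$ and $e_i+e_j$. In both cases every linear $\delta$-embedding $H$ of $\mathcal F_0$ satisfies
$$\|H^TH-I\|_{HS}\le C\delta n/\sqrt{k_1}.\tag{13}$$
By (10), the family $\mathcal F_0\cup\mathcal F_2$ has at most $C\zeta^{-5}B^4\delta^{-4}/q=o(\varepsilon^{-4}e^L)=o(p)$ members.

*Step 4: the contradiction.* Suppose that $H:\ell_2^n\to\ell_2^m$ is a linear $\delta$-embedding of $\mathcal F_0\cup\mathcal F_2$. Put $\Sigma=H^TH$ and choose $P$ of rank $m$ with $P\Sigma=\Sigma$. For $\rho\in\mathcal C(\mathcal F_2)$ we have $|\langle\Sigma-I,\rho\rangle|\le2\delta+\delta^2$. Hence, by (12) and (13),
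$$|\langle\Sigma,R_\pm(P)\rangle-1|\le2\delta+\delta^2+C\zeta\delta<2a\delta,$$
provided $\zeta$ was chosen small enough. On the other hand $\langle\Sigma,\Delta\rangle=n\sigma^2\operatorname{tr}\Sigma$, so
$$\langle\Sigma,R_\pm(P)\rangle=(1\pm2a\delta)\,\frac{\operatorname{tr}\Sigma}{n}.$$
The upper sign forces $\operatorname{tr}\Sigma<n$ and the lower sign forces $\operatorname{tr}\Sigma>n$, which is impossible. ∎

## 4. Nonlinear mappings into Euclidean spaces

In this section $0<\varepsilon\le1/2$ and all constants are absolute. We replace a nonlinear map, on each subspace separately, by its linear part with respect to Gaussian measure. The resulting error is controlled in the trace norm.

For a linear isometry $U:\mathbb R^h\to\mathbb R^n$ and a Lipschitz map $f$ on its range, put $A_U=\mathbb E\,f(Ug)g^T$, where $g$ is standard Gaussian in $\mathbb R^h$.

LEMMA 4.1. *Let $U,V:\mathbb R^h\to\mathbb R^n$ be linear isometries, and let $f$ be an $\varepsilon$-embedding of the set $U\mathbb R^h\cup V\mathbb R^h$ into $\ell_2^m$. Then $\|A_U^TA_V-U^TV\|_1\le13\varepsilon h$.*

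*Proof.* Let $f\circ U=\sum_{j\ge0}f_j$ be the Hermite expansion, and let $g'$ be an independent copy of $g$. Then
$$\sum_{j\ge1}\mathbb E\|f_j(g)\|_2^2=\tfrac12\mathbb E\|f(Ug)-f(Ug')\|_2^2\ge(1-\varepsilon)^2h,$$
$$\sum_{j\ge1}j\,\mathbb E\|f_j(g)\|_2^2=\mathbb E\|\nabla(f\circ U)(g)\|_{HS}^2\le(1+\varepsilon)^2h.$$
So $r_U=\sum_{j\ge2}f_j$ satisfies $\mathbb E\|r_U(g)\|_2^2\le4\varepsilon h$, while $f_1(x)=A_Ux$. The same holds for $V$.

Given $O\in O(h)$, put $x=Ug$, $x'=Ug'$, $y=VOg$ and $y'=VOg'$. Apply the identity
$$2\langle x-x',y-y'\rangle=\|x-y'\|_2^2+\|x'-y\|_2^2-\|x-y\|_2^2-\|x'-y'\|_2^2$$
to these points and to their images. For the points, the left side has mean $4\operatorname{tr}(U^TVO)$. Rotations preserve Hermite degree, so for the images it has mean
$$4\operatorname{tr}(A_U^TA_VO)+4\,\mathbb E\langle r_U(g),r_V(Og)\rangle.$$
The four squares on the right have total mean at most $12h$, and $f$ changes each by a relative amount at most $3\varepsilon$. Hence $|\operatorname{tr}((A_U^TA_V-U^TV)O)|\le9\varepsilon h+4\varepsilon h$. Maximize over $O$. ∎

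We combine this with a count of sign patterns, in the manner of Alon, Frankl and Rödl [1]. Warren's theorem [20] states that $N$ real polynomials of degree at most $2$ in $v\le N$ variables take at most $(8eN/v)^v$ sign patterns in $\{-1,1\}^N$.

PROPOSITION 4.2. *There are $c_1,c_2>0$ with the following property. For all positive integers $h$ and $a\le c_1/\varepsilon^2$ there are $h$-dimensional subspaces $X_1,\dots,X_a,Y_1,\dots,Y_a$ of $\mathbb R^{2ah}$ such that any $\varepsilon$-embedding of the family $\{X_i\cup Y_j\}_{i,j}$ into $\ell_2^m$ has $m\ge c_2ah$.*

*Proof.* Put $d=ah$. We may assume that $d$ exceeds a large absolute constant. Divide $d\times d$ matrices into $a^2$ blocks of size $h\times h$. For a small absolute $\eta>0$, let $\mathcal T$ be the set of sums $R+S$ in which $\operatorname{rank}R\le\eta d$ and every block of $S$ has rank at most $\eta h$.

Factor $R$ and the blocks of $S$. The entries of a member of $\mathcal T$ are then quadratic polynomials in at most $4\eta d^2$ variables. One more variable, added to all entries, accounts for the convention $\operatorname{sign}0=1$. By Warren's theorem, $\mathcal T$ has at most $e^{d^2/16}$ sign patterns if $\eta$ is small.

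A random sign matrix $Z$ differs from a given pattern in fewer than $d^2/4$ entries with probability at most $e^{-d^2/8}$. Also $\|Z\|\le C_0\sqrt d$ with probability at least $1/2$. We can therefore fix $Z$ such that
$$\|Z\|\le C_0\sqrt d,\qquad\|Z-T\|_{HS}^2\ge d^2/4\quad\text{for all } T\in\mathcal T.\tag{14}$$

Put $G=Z/(C_0\sqrt d)$, and define isometries $U,V:\mathbb R^d\to\mathbb R^{2d}$ by $Ux=(x,0)$ and $Vx=(Gx,(I-G^TG)^{1/2}x)$. Then $U^TV=G$. Let $U_i,V_j$ be their restrictions to the coordinate blocks, and let $X_i,Y_j$ be the ranges of these restrictions.

Suppose that an $\varepsilon$-embedding exists with $m\le\eta d$. The matrix $R$ with blocks $A_{U_i}^TA_{V_j}$ has rank at most $m$. By Lemma 4.1, each block of $G-R$ has trace norm at most $13\varepsilon h$. Let $S$ consist of the best approximations of these blocks of rank at most $\lfloor\eta h\rfloor$. Each block of $G-R-S$ then has operator norm at most $13\varepsilon/\eta$, and hence squared Hilbert–Schmidt norm at most $169\varepsilon^2h/\eta$. Therefore
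$$\|Z-C_0\sqrt d\,(R+S)\|_{HS}^2\le169\,C_0^2\,\varepsilon^2a\,d^2/\eta.$$
For small $c_1$ this contradicts (14). ∎

*Proof of Theorem 1.2*(iii). The upper bound follows from (1) and Proposition 2.2.

For the lower bound we use the result of [14] and [2, Corollary 2.3]: for every $N\ge2$, some $N$-point subset of $\ell_2^n$ has no $\varepsilon$-embedding in dimension less than
$$c\min\{n,\ N,\ \varepsilon^{-2}\ln(2+\varepsilon^2N)\}.\tag{15}$$
(For $\varepsilon$ bounded away from zero this is the usual volume bound.) Take $N=\lfloor\sqrt p\rfloor+1$, and consider the lines through pairs of these points, of which there are at most $p$. This gives
$$M^*\ge c\min\{n,\ \sqrt p,\ \varepsilon^{-2}\ln(2+\varepsilon^4p)\}.\tag{16}$$
Next we claim that
$$M^*\ge c\min\{n,\ k\sqrt p,\ k/\varepsilon^2\}.\tag{17}$$
For $k=1$ this follows from (16). For $k\ge2$ put $h=\lfloor k/2\rfloor$ and $a=\lfloor\min\{n/(2h),\sqrt p,c_1/\varepsilon^2\}\rfloor$. If $a\ge1$, apply Proposition 4.2 and take the $a^2\le p$ subspaces $X_i+Y_j$. If $a=0$, then (17) follows from $M^*\ge k$, which holds because bi-Lipschitz maps preserve Hausdorff dimension.

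If $\varepsilon^4p\le1$, then (17) is the required bound. Otherwise $\varepsilon^{-2}\ln(2+\varepsilon^4p)\le2\sqrt p$, so the term $\sqrt p$ can be omitted from (16). The larger of the bounds (16) and (17) is then at least $cm_1$. ∎

*Proof of Corollary 1.4.* Any two of the subspaces lie in an affine subspace of dimension at most $\min\{n,2k+1\}$. Applying Theorem 1.2(iii) to these at most $p^2$ subspaces gives the upper bound.

Proposition 4.2 with $h=k$ and $a=\lfloor\min\{n/(2k),p/2,c_1/\varepsilon^2\}\rfloor$ gives the lower bound $c\min\{n,kp,k/\varepsilon^2\}$; when $a=0$ we use $m\ge k$ instead. This suffices if $\varepsilon^2p\le1$. Otherwise $\varepsilon^{-2}\ln(2+\varepsilon^2p)\le2p$, and (15) with $N=p$ supplies the logarithmic term. ∎
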